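# Resolution-Free Tensor Recovery by Correlated Total Variation: A Self-Tuned Kernel and a Queens Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor correlated total variation (t-CTV) encodes low-rankness (**L**) and smoothness (**S**) in one term with no balancing parameter, and it inpaints images from very few pixels. We ask what it does when the observed pixels stay fixed and the resolution grows. In this limit the sum of the tensor nuclear norm and total variation returns a flat image with spikes, however it is tuned. We show that t-CTV behaves differently because of an exact identity. With its two spatial directions, t-CTV is a kernel nuclear norm in which every rank-one component selects its own bandwidth. It follows that t-CTV bounds the oscillation of a square image of any size, with sharp constant $\sqrt2$. This gives deterministic, resolution-free error bounds for tensors of any order and for arbitrary masks, including dead lines. Our main theorem determines when spikes occur. Apart from one borderline case, the solutions stay uniformly Lipschitz for all data if and only if the observed sites are non-attacking queens on the torus: no two share a row, a column or a diagonal.

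## 1 Introduction

Color images, spectral images and videos are naturally stored as tensors, and often only some of their entries are observed. Filling in the rest requires a prior. Two standard priors are low-rankness (**L**), measured by the tensor nuclear norm (TNN), and smoothness (**S**), measured by total variation (TV). The conventional **L**+**S** model minimizes

$$\|\mathcal T\|_{\circledast}+\alpha\|\mathcal T\|_{\rm TV}\tag{1}$$

subject to the observations, where $\alpha$ has to be tuned.

Wang, Peng, Qin, Wang and Meng [1] replace (1) with

$$\|\mathcal T\|_{\text{t-CTV}}=\frac1\gamma\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_{\circledast},\qquad \gamma=|\Gamma|.\tag{2}$$

Here $\nabla_k$ is the cyclic difference along mode $k$, and $\Gamma=\{1,2\}$ for images. They report usable reconstructions when $99.5\%$ of the entries are missing, and when whole rows and columns are missing. Their stated guarantee covers neither case, since it needs at least order $n\log^2n$ random entries at side length $n$.

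This suggests a question. *Is the number of samples that t-CTV needs tied to the resolution at all? If finitely many samples are fixed and the grid is refined, does it return an image or a set of spikes?*

Scaling does not decide this, because a smooth bump of unit height has t-CTV of order one whatever its width. The answer depends on exact constants. Our contributions are as follows.

1. For $\Gamma=\{1,2\}$, every tensor splits into rank-one terms over which t-CTV is additive. As a result, t-CTV is exactly an **L**+**S** factor model whose balancing parameter is optimized separately for each term. The splitting fails for $\Gamma=\{1,2,3\}$.

2. We prove a sharp oscillation inequality. From it we derive sup-norm and Frobenius error bounds that depend on the mask only through its largest hole.

3. For fixed samples, we show that spikes are governed by the attacking rule of the chess queen. For almost every placement of the samples, the solutions converge along subsequences to Lipschitz minimizers of a continuum problem.

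4. We show that model (1) collapses in the same regime for every choice of $\alpha$.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the kernel form, and Section 5 states the recovery results. Section 6 gives a dual program and an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Joint low-rank and smooth recovery

Correlated total variation was introduced for matrices in [2]. It was extended to tensors in [1], using the high-order t-SVD of [3]. None of the recovery theorems of [1], [2] is used here. Cao et al. [4] bound the mean squared error of an estimator that adds a gradient-sparsity term and a box constraint. For TV alone, Cai, Choi and Wei [5] bound the mean squared error by $\sqrt{s/m}$ up to logarithms, with $s$ nonzero gradients and $m$ samples. These completion results all assume random masks.

Nuclear norms weighted by fixed kernels or graph Laplacians appear in [9], [10], and optimization over a family of kernels appears in [11]. We are not aware of an earlier link between these methods and t-CTV.

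Our splitting lemma has two antecedents. Ovchinnikov [12] proved that an operator of trace class on both spaces of a Hilbert couple has a common nuclear expansion. Lemma 1 is a finite-dimensional version with equalities and the least number of terms. Its proof adapts the simultaneous diagonalization used for balanced realizations in control theory [13]. We claim novelty for what follows from the lemma, rather than for this linear algebra.

### 2.2 Interpolation from finitely many samples

In dimension two and above, minimizers of the Dirichlet energy degenerate into spikes as the discretization is refined [6]. A standard remedy is to raise the gradient to a power larger than the dimension [7].

The closest analogue of our setting is the Hessian–Schatten variation in the plane, which is also scale invariant. Ambrosio, Brena and Conti [8] prove that it has continuum minimizers. Their construction enforces interpolation by adding narrow cones, so it does not exclude spikes. For t-CTV we determine when spikes occur, and we control all minimizers. Table 1 summarizes the comparison.

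**Table 1.** Related results on recovery from entries.

| Literature | Regularizer | Mask | Conclusion |
|---|---|---|---|
| Wang et al. [1] | t-CTV | random | exact recovery, as stated there |
| Cao et al. [4] | t-CTV + TV, with a box | random | mean squared error |
| Cai et al. [5] | TV | random | mean squared error |
| Nadler et al. [6] | Dirichlet energy | fixed sites | collapse |
| Ambrosio et al. [8] | Hessian–Schatten | fixed sites | a minimizer exists |
| **This work** | t-CTV | arbitrary | resolution-free sup-norm error |
| **This work** | t-CTV | fixed sites | criterion for spikes |

## 3 High-order t-SVD Framework

We use the discrete Fourier transform, which is the default in [1]. Let $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$, with all indices cyclic. A *pixel* is a pair of first and second indices. A *channel* is a tuple $z=(z_3,\dots,z_d)$, and $\ell=n_3\cdots n_d$ is the number of channels.

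With $\chi_j(z)=\exp(2\pi\mathrm i\sum_kj_kz_k/n_k)$, define the *slices* $T^{(j)}$ by

$$\mathcal T(:,:,z)=\sum_j\chi_j(z)\,T^{(j)}.$$

The tensor is real exactly when $T^{(-j)}=\overline{T^{(j)}}$ for all $j$. The definitions of [1], [3] become

$$\operatorname{rank}_{\text{t-SVD}}\mathcal T=\max_j\operatorname{rank}T^{(j)},\qquad \|\mathcal T\|_\circledast=\sum_j\|T^{(j)}\|_* .$$

Parseval's identity reads $\sum_j\|T^{(j)}\|_F^2=\|\mathcal T\|_F^2/\ell$.

Let $(Du)(a)=u(a+1)-u(a)$ and $\Delta=D^{\mathsf T}D$, with sizes given by the context. On the $j$-th slice,

$$\nabla_1X=DX,\qquad\nabla_2X=XD^{\mathsf T},\qquad\nabla_kX=(e^{2\pi\mathrm ij_k/n_k}-1)X\quad(k\ge3).$$

So for $\Gamma=\{1,2\}$,

$$\|\mathcal T\|_{\text{t-CTV}}=\sum_j\Phi(T^{(j)}),\qquad\Phi(X):=\tfrac12\big(\|DX\|_*+\|XD^{\mathsf T}\|_*\big).$$

We write $\langle Y,X\rangle=\operatorname{Re}\operatorname{tr}(Y^*X)$ and $\Phi^\circ(Y)=\sup\{\langle Y,X\rangle:\Phi(X)\le1\}$. Since $\Phi$ vanishes on constants, $\Phi^\circ(Y)$ is finite only if the entries of $Y$ sum to zero. An unmarked norm is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry.

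## 4 Kernel Form of Tensor Correlated Total Variation

The matrices $DX$ and $XD^{\mathsf T}$ have different singular vectors. Nevertheless, one decomposition of $X$ is optimal for both.

**Lemma 1 (simultaneous splitting).** *Let $X$ have rank $r$, and let $A,B$ be any matrices of compatible sizes. Then $X=\sum_{i=1}^ru_iv_i^*$ with*

$$\|AX\|_*=\sum_i\|Au_i\|\|v_i\|,\qquad\|XB^*\|_*=\sum_i\|u_i\|\|Bv_i\|.$$

*If $X,A,B$ are real, the vectors can be chosen real.*

**Theorem 1.** *Let $\Gamma=\{1,2\}$. A tensor of t-SVD rank $R$ is a sum of $R$ real tensors $\mathcal A_i$ of t-SVD rank one with*

$$\|\mathcal T\|_{\text{t-CTV}}=\sum_i\|\mathcal A_i\|_{\text{t-CTV}}.$$

*Consequently, t-CTV minimization under $m$ consistent real linear measurements has a solution of t-SVD rank at most $m$.*

The last step is the usual representer argument [14]. The restriction to two directions matters.

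**Proposition 1.** *Let $\Gamma=\{1,2,3\}$ and $1\le r\le n/2$. There is a single linear measurement on $\mathbb R^{n\times n\times2}$ under which every t-CTV minimizer has t-SVD rank $r$.*

For $s>0$, define

$$K_s=2s(s^2I+\Delta)^{-1},\qquad\|u\|_s^2=u^*K_s^{-1}u=\tfrac12\big(s\|u\|^2+s^{-1}\|Du\|^2\big).$$

**Theorem 2 (kernel form).** *For every matrix $X$,*

$$\Phi(X)=\inf\sum_i\big\|K_{s_i}^{-1/2}X_iK_{s_i}^{-1/2}\big\|_*\tag{3}$$

*and*

$$\Phi(X)=\inf\frac14\sum_i\Big[s_i\big(\|u_i\|^2+\|v_i\|^2\big)+\frac1{s_i}\big(\|Du_i\|^2+\|Dv_i\|^2\big)\Big].\tag{4}$$

*The infima run over $s_i>0$ and over finite sums $X=\sum X_i$ and $X=\sum u_iv_i^*$, respectively. In both, $\operatorname{rank}X$ terms suffice. Moreover,*

$$\Phi^\circ(Y)=\sup_{s>0}\big\|K_s^{1/2}YK_s^{1/2}\big\|.\tag{5}$$

**Remark 1.** The first part of (4) is the factor form of the nuclear norm, and the second is a smoothness penalty on the factors. So t-CTV does contain a balancing parameter. It selects one for each rank-one term, and the problem remains convex.

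The kernel is explicit. For $x\in\mathbb T=\mathbb R/\mathbb Z$, let $|x|$ be the distance to the nearest integer, and put

$$q_t(x)=\frac{e^{-t|x|}+e^{-t(1-|x|)}}{1-e^{-t}}=\frac{\cosh(t(\frac12-|x|))}{\sinh(t/2)}.$$

For points $p=((x_i,y_i))_{i\le m}$ in $\mathbb T^2$ and $c\in\mathbb C^m$, let

$$A_t=[q_t(x_i-x_j)],\qquad B_t=[q_t(y_i-y_j)],\qquad\varphi(p,c,t)=\big\|A_t^{1/2}\operatorname{diag}(c)B_t^{1/2}\big\|.$$

**Corollary 1.** *On an $n\times n$ grid, with $s=2\sinh(t/2n)$,*

$$K_s(a,a')=\frac{q_t((a-a')/n)}{\cosh(t/2n)}.\tag{6}$$

*If $Y_c=\sum_ic_ie_{a_i}e_{b_i}^{\mathsf T}$ and $p^n=((a_i/n,b_i/n))_i$, then*

$$\big\|K_s^{1/2}Y_cK_s^{1/2}\big\|=\frac{\varphi(p^n,c,t)}{\cosh(t/2n)}.\tag{7}$$

**Corollary 2 (oscillation inequality).** *For every square matrix $X$ and all pixels $w,w'$,*

$$|X(w)-X(w')|\le\sqrt2\,\Phi(X).$$

*No smaller constant works for all sizes.*

## 5 Tensor Recovery via t-CTV at Any Resolution

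### 5.1 Models

We study the completion model of [1],

$$\min_{\mathcal T}\|\mathcal T\|_{\text{t-CTV}}\quad\text{s.t.}\quad\mathscr P_\Omega(\mathcal T)=\mathscr P_\Omega(\mathcal T_0).\tag{8}$$

A solution exists because the objective is a seminorm on a finite-dimensional space.

In the **fixed-site regime** we take $\Gamma=\{1,2\}$ and $n_1=n_2=n\to\infty$, with $n_3,\dots,n_d$ fixed. We fix distinct *sites* $p_i=(x_i,y_i)\in\mathbb T^2$, $i\le m$, and represent $p_i$ by the pixel $(a_i,b_i)=(\lfloor nx_i\rfloor,\lfloor ny_i\rfloor)$. We also fix which channels are observed at each site, and the observed values. Every channel is observed at least once.

A sequence of solutions $\hat{\mathcal T}_n$ **collapses** if

$$n^{-1}\|\hat{\mathcal T}_n-\bar{\mathcal T}_n\|_F\to0,$$

where $\bar{\mathcal T}_n$ replaces each channel of $\hat{\mathcal T}_n$ by its mean. The data then survive only as spikes.

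### 5.2 Sampling Conditions

**Definition 1.** Let $h\le\min(n_1,n_2)$. A mask $\Omega$ is *$h$-dense* if it meets every cyclic translate of the box whose side is $\{0,\dots,h-1\}$ in the modes of $\Gamma$ and $\{0\}$ in the other modes.

**Definition 2.** Let $\nabla_kT_0^{(j)}=U_{kj}\Sigma_{kj}V_{kj}^*$ be skinny SVDs. The *curvature* of $\mathcal T_0$ is

$$\kappa=\sum_{k\in\Gamma}\Big(\sum_j\|\nabla_k(U_{kj}V_{kj}^*)\|_F^2\Big)^{1/2}.$$

**Definition 3.** Two sites *attack* each other if $x_i=x_j$, or $y_i=y_j$, or $|x_i-x_j|=|y_i-y_j|$. They are *antipodal* if both distances equal $\frac12$.

### 5.3 Main Results

The first guarantee needs neither incoherence nor randomness.

**Theorem 3.** *Let $\Gamma\supseteq\{1,2\}$, let $\Omega$ be $h$-dense, and put $\varepsilon=\min\{2,45\kappa h\}$. Every solution $\hat{\mathcal T}$ of (8) satisfies*

$$\begin{aligned}
\|\hat{\mathcal T}-\mathcal T_0\|_{\text{t-CTV}}&\le\varepsilon\,\|\mathcal T_0\|_{\text{t-CTV}},\\
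\|\hat{\mathcal T}-\mathcal T_0\|_\infty&\le3\gamma\varepsilon\,\|\mathcal T_0\|_{\text{t-CTV}},\\
\|\hat{\mathcal T}-\mathcal T_0\|_F&\le3\gamma\varepsilon h\sqrt\ell\,\|\mathcal T_0\|_{\text{t-CTV}}.
\end{aligned}$$

**Remark 2.** Take $\Gamma=\{1,2\}$ and $n_1=n_2=n$. Suppose the slices of $\mathcal T_0$ have total rank $\bar R$ and spatial frequencies at most $F$. Then

$$\kappa\le\frac{4\pi F\sqrt{\bar R}}n,\qquad\|\mathcal T_0\|_{\text{t-CTV}}\le\frac{2\pi F\sqrt{\bar R}}{n\sqrt\ell}\|\mathcal T_0\|_F.$$

The relative Frobenius error is therefore $O(\bar RF^2(h/n)^2)$, so only the relative size of the holes matters. Under Bernoulli sampling with $m\gg\log(2\ell)$ expected samples per channel, a union bound gives $(h/n)^2=O(\log(m\ell)/m)$ with high probability, whatever $n$ is.

The order $(h/n)^2$ cannot be improved. Let $X_0(a,b)=\cos(2\pi a/n)$ and observe every $h$-th row, where $2\le h\ll n$ and $h$ divides $n$. Averaging the columns does not increase $\Phi$, so linear interpolation solves (8). Its relative error has order $(h/n)^2$.

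Theorem 3 bounds the height of any spikes. The next result says when there are none.

**Theorem 4 (queens criterion).** *Consider the fixed-site regime.*

*(a) Suppose no two sites attack each other. There are constants $C$ and $n_0$, depending only on the sites, such that for $n\ge n_0$ and all data, every solution of (8) satisfies*

$$\max_{k=1,2}\|\nabla_k\hat{\mathcal T}_n\|_\infty\le\frac Cn\,\|\hat{\mathcal T}_n\|_{\text{t-CTV}}\le\frac{\sqrt2\,C}n\,\|\mathscr P_\Omega(\mathcal T_0)\|_1 .$$

*(b) Suppose $p_1$ and $p_2$ attack each other and are not antipodal. In every channel, observe $1$ at $p_1$, $-1$ at $p_2$ and $0$ at the other sites. Then every sequence of solutions collapses.*

*Hence, for configurations without an antipodal pair, the solutions are uniformly Lipschitz for all data if and only if no two sites attack.*

The hypothesis of (a) holds for Lebesgue-almost every configuration. To describe the limit, let $\|\cdot\|_{S_1}$ be the trace norm of a distribution on $\mathbb T^2$, viewed as the kernel of an operator on $L^2(\mathbb T)$. It is $+\infty$ if there is no such trace-class operator.

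**Corollary 3.** *Under the hypothesis of (a), the functions $f_n(x,y,z)=\hat{\mathcal T}_n(\lfloor nx\rfloor,\lfloor ny\rfloor,z)$ are relatively compact in the uniform norm. Every subsequential limit is Lipschitz and interpolates the data. Among all continuous interpolants, it minimizes*

$$\mathcal E(f)=\frac12\sum_j\big(\|\partial_xf^{(j)}\|_{S_1}+\|\partial_yf^{(j)}\|_{S_1}\big).$$

No tuning of model (1) achieves this. As in [1], let TV-1 be $\sum_{k=1,2}\|\nabla_k\mathcal T\|_1$ and let TV-2 be $\sum_{k=1,2}\|\nabla_k\mathcal T\|_F$.

**Proposition 2.** *In the fixed-site regime, replace the objective of (8) by $\beta_n\|\mathcal T\|_\circledast+\alpha_n\|\mathcal T\|_{\rm TV}$, with either TV and with any $\alpha_n,\beta_n\ge0$ not both zero. Then, for all sites and all data, every sequence of solutions collapses.*

The proof is the classical capacity argument, as in [6]. For TV-2 the rate it gives is only logarithmic in $n$.

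**Remark 3.** The mechanism behind Theorem 4 is visible in (5) and (7). A solution uses only those inverse widths $t$ at which its dual certificate attains the supremum, and spikes correspond to $t\to\infty$. For non-attacking sites, $\varphi(p,c,t)$ approaches its limit strictly from above, by an exponentially small margin (Lemma 3). Some finite width therefore always beats a spike. For an attacking, non-antipodal pair, the limit is approached from below.

## 6 A Dual Program and an Example

Suppose an $n\times n$ matrix is observed at $m$ pixels, with values $\zeta_i$. By (5), (7) and convex duality, the minimum of $\Phi$ equals

$$\max_{c\in\mathbb C^m}\ \operatorname{Re}\sum_i\bar c_i\zeta_i\quad\text{s.t.}\quad\varphi(p^n,c,t)\le\cosh(t/2n)\ \text{ for all }t>0.$$

This program involves only $m\times m$ matrices, at every resolution.

For two points, let $\xi\le\eta$ be their two coordinate distances and let $c=(1,-1)$. The vectors $(1,\pm1)$ diagonalize $A_t$ and $B_t$, and $\operatorname{diag}(c)$ exchanges them. Since $q_t$ decreases on $[0,\frac12]$, we get $\varphi^2=\psi(\xi,\eta,t)$, where

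$$\begin{aligned}\psi(\xi,\eta,t)&=\big(q_t(0)+q_t(\xi)\big)\big(q_t(0)-q_t(\eta)\big)\\&=\frac{4\cosh\frac{t\xi}2\cosh\frac{t(1-\xi)}2\sinh\frac{t\eta}2\sinh\frac{t(1-\eta)}2}{\sinh^2(t/2)}.\end{aligned}$$

The second form extends to $t=0$ and is jointly continuous there. For attacking pairs,

$$\psi(0,\eta,t)\le\psi(0,\tfrac12,t)=\frac{2\cosh(t/2)}{1+\cosh(t/2)}<2,\qquad\psi(\xi,\xi,t)=1-\frac{\sinh^2(t(\frac12-\xi))}{\sinh^2(t/2)}.\tag{9}$$

For a non-attacking pair, $0<\xi<\eta$, and $\psi=1+(1+o(1))e^{-t\xi}$ as $t\to\infty$. So $\psi$ exceeds its limit, which is the two-point case of Remark 3.

## 7 Conclusion

With two spatial directions, t-CTV is a nuclear norm with an exponential kernel whose bandwidth is learned for each component. This identity gives error bounds that do not depend on the resolution. It also gives a geometric criterion for spike-free interpolation, in a regime where model (1) always collapses.

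Three limitations remain. The constants in Theorem 4(a) come from compactness and are not explicit. Configurations whose only attacking pairs are antipodal are not decided here; for such a pair, $\psi\equiv1$. Finally, practical masks usually contain attacking pairs, so Theorem 3 rather than Theorem 4(a) applies to them. It would be useful to know which data produce spikes on such masks.

## Appendix A: Proofs for Section 4

**Proof of Lemma 1.** Write $X=PQ^*$, where $P$ and $Q$ have $r$ independent columns. Comparing ranges shows that

$$(X^*A^*AX)^{1/2}=QMQ^*,\qquad(XB^*BX^*)^{1/2}=PSP^*$$

for some $r\times r$ matrices $M,S\succeq0$. Squaring and cancelling the outer factors gives $P^*A^*AP=MQ^*QM$ and $Q^*B^*BQ=SP^*PS$. Thus, for all vectors $g$ and $f$,

$$\|APg\|=\|QMg\|,\qquad\|BQf\|=\|PSf\|.\tag{10}$$

Write $S=GG^*$ with $G$ of full column rank. After multiplying $G$ on the right by a unitary matrix, we may assume that $G^*MG$ is diagonal. Extend the columns of $G$ to a basis $g_1,\dots,g_r$ that is orthogonal for the form $g^*Mg'$. Gram–Schmidt does this, because a vector with $g^*Mg=0$ lies in $\ker M$ and is already orthogonal to everything.

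Let $f_1,\dots,f_r$ be the dual basis. Then

$$I=\sum g_if_i^*,\qquad M=\sum\mu_if_if_i^*,\qquad S=\sum\nu_ig_ig_i^*$$

with $\mu_i,\nu_i\ge0$. In particular, $Mg_i=\mu_if_i$ and $Sf_i=\nu_ig_i$.

Put $u_i=Pg_i$ and $v_i=Qf_i$, so that $X=\sum u_iv_i^*$. By (10), $\|Au_i\|=\mu_i\|v_i\|$ and $\|Bv_i\|=\nu_i\|u_i\|$. Hence

$$\|AX\|_*=\operatorname{tr}(QMQ^*)=\sum\mu_i\|v_i\|^2=\sum\|Au_i\|\|v_i\|.$$

The second identity follows in the same way from $\operatorname{tr}(PSP^*)$. Every step can be carried out over $\mathbb R$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to each slice, with difference matrices for $A$ and $B$. Use conjugate decompositions for $j$ and $-j$, and a real one when $j=-j$. Pad with zeros to $R$ terms. The $i$-th terms are the slices of a real tensor $\mathcal A_i$ with the stated properties.

Now split a minimizer in this way. Minimize $\sum w_i\|\mathcal A_i\|_{\text{t-CTV}}$ over those $w\ge0$ for which $\sum w_i\mathcal A_i$ fits the measurements. This linear program has $m$ equality constraints, is bounded below, and is feasible at $w=(1,\dots,1)$. So it has an optimal solution with at most $m$ nonzero coordinates. By the triangle inequality, the corresponding tensor is also a minimizer. ∎

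**Proof of Proposition 1.** Let the columns of $P$ be $r$ real orthonormal eigenvectors of $\Delta$ with distinct positive eigenvalues. Then $DP=U\Lambda$, where $U$ is an isometry and $\Lambda$ is diagonal with distinct positive entries. Choose an orthogonal $r\times r$ matrix $O$ with no zero entry. Put $Q=PO$ and $X_0=PQ^{\mathsf T}$.

Both slices of an $n\times n\times2$ tensor are real. Its t-CTV is $\frac13[2\Phi(T^{(0)})+\Psi(T^{(1)})]$, where $\Psi(X)=\|DX\|_*+\|XD^{\mathsf T}\|_*+2\|X\|_*$. Impose on $X=T^{(1)}$ the single constraint

$$\langle UQ^{\mathsf T},DX\rangle+\langle P(UO)^{\mathsf T},XD^{\mathsf T}\rangle+2\langle PQ^{\mathsf T},X\rangle=\Psi(X_0).$$

For isometries $V_1,V_2$, we have $\langle V_1V_2^{\mathsf T},G\rangle\le\|G\|_*$. Equality holds exactly when $G=V_1ZV_2^{\mathsf T}$ with $Z\succeq0$. So $X_0$ is feasible and optimal. Every minimizer therefore has $T^{(0)}$ constant and attains equality in all three terms.

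The third equality gives $X=PZQ^{\mathsf T}$ with $Z\succeq0$. The first then says that $\Lambda Z$ is symmetric, so $Z$ is diagonal. The second says that $Z$ commutes with $O^{\mathsf T}\Lambda O$, so the columns of $O^{\mathsf T}$ are eigenvectors of $Z$. They have no zero entries, so $Z$ is scalar. The constraint forces $X=X_0$, which has rank $r$. ∎

**Proof of Theorem 2.** We have $2\Phi(uv^*)=\|Du\|\|v\|+\|u\|\|Dv\|$. Expanding both sides verifies that

$$4\|u\|_s^2\|v\|_s^2=4\Phi(uv^*)^2+\big(s\|u\|\|v\|-s^{-1}\|Du\|\|Dv\|\big)^2.\tag{11}$$

So $\Phi(uv^*)=\inf_s\|u\|_s\|v\|_s$. For unit vectors, the infimum is attained at $s^2=\|Du\|\|Dv\|$ if this is positive. Otherwise it is approached as $s\to0$.

An SVD of $K_s^{-1/2}XK_s^{-1/2}$ and the triangle inequality now give

$$\Phi(X)\le\|K_s^{-1/2}XK_s^{-1/2}\|_*.$$

This proves "$\le$" in (3), and the decomposition of Lemma 1 proves "$\ge$". Formula (4) follows in the same way, because $\frac12(\|u\|_s^2+\|v\|_s^2)\ge\|u\|_s\|v\|_s$, with equality after rescaling the factors.

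By Lemma 1, the inequality $\langle Y,X\rangle\le\lambda\Phi(X)$ holds for all $X$ if and only if it holds for all $X$ of rank one. By (11), this means that $\operatorname{Re}u^*Yv\le\lambda\|u\|_s\|v\|_s$ for all $u,v,s$. That is (5). ∎

**Proof of Corollary 1.** Let $\theta=t/n$, so that $s^2+2=2\cosh\theta$. On $\mathbb Z$, the operator $s^2+\Delta$ maps $e^{-\theta|a|}$ to $2\sinh\theta$ times the unit mass at $0$. Periodizing, and using $s/\sinh\theta=1/\cosh(\theta/2)$, gives (6).

Write $Y_c=E_1\operatorname{diag}(c)E_2^{\mathsf T}$, where $E_1=[e_{a_i}]$ and $E_2=[e_{b_i}]$. Polar decomposition shows that $K_s^{1/2}Y_cK_s^{1/2}$ has the same nonzero singular values as

$$(E_1^{\mathsf T}K_sE_1)^{1/2}\operatorname{diag}(c)\,(E_2^{\mathsf T}K_sE_2)^{1/2}.\tag{12}$$

This gives (7). ∎

**Proof of Corollary 2.** By (5), (7) and the two-point computation of Section 6, the best constant for two given pixels is

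$$\sup_t\frac{\sqrt{\psi(\xi,\eta,t)}}{\cosh(t/2n)}.$$

Monotonicity of $q_t$ and (9) give $\psi(\xi,\eta,t)\le\psi(0,\frac12,t)<2$. For sharpness, take $n$ even, $\xi=0$, $\eta=\frac12$ and $t=\sqrt n$, and let $n\to\infty$. ∎

## Appendix B: Proof of Theorem 3

**Lemma 2.** *Let $\Gamma\supseteq\{1,2\}$, let $\mathcal H$ vanish on an $h$-dense mask, and put $E=\gamma\|\mathcal H\|_{\text{t-CTV}}$. Then $\|\mathcal H\|_\infty\le3E$ and $\|\mathcal H\|_F\le3h\sqrt\ell\,E$.*

**Proof.** For a matrix $G$ and a pixel $w$, let $G[w]$ be the submatrix on the window $w+\{0,\dots,h-1\}^2$. Then

$$\|G[w]\|_*\le\|G\|_*,\qquad\Big(\sum_w\|G[w]\|_*^2\Big)^{1/2}\le h\|G\|_*.\tag{13}$$

The second inequality holds because its left side is a norm, and equality holds for matrices of rank one.

Let $W$ be the $2h\times h$ matrix that appends to a vector its reversal. For a matrix $X$, put $\tilde X=W\,X[w]\,W^{\mathsf T}$. The rows of $DW\,X[w]$ are two zero rows and the first $h-1$ rows of $(DX)[w]$, once with each sign. Since $W^{\mathsf T}W=2I$, we get $\|D\tilde X\|_*\le2\|(DX)[w]\|_*$. The same holds in the other direction. By Corollary 2, any two entries of $X[w]$ differ by at most

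$$\sqrt2\big(\|(DX)[w]\|_*+\|(XD^{\mathsf T})[w]\|_*\big).$$

Put $g_k(w)=\sum_j\|(\nabla_kH^{(j)})[w]\|_*$. It follows that each channel of $\mathcal H$ oscillates by at most $\sqrt2(g_1(w)+g_2(w))$ on the window.

Fix an entry $(w,z)$, and choose $(w',z')\in\Omega$ in the box with corner $(w,z)$. Let $w''$ minimize the function

$$f=\sum_{k\in\Gamma,\,k\ge3}\ \sum_j|\nabla_kH^{(j)}|$$

over the window. The window has $h^2$ pixels, so $hf(w'')$ is at most the Euclidean norm of $f$ on it. That norm is at most $\sum_{k\in\Gamma,\,k\ge3}g_k(w)$. We also have

$$|\chi_j(z)-\chi_j(z')|\le h\sum_{k\in\Gamma,\,k\ge3}|e^{2\pi\mathrm ij_k/n_k}-1|,$$

and therefore $|\mathcal H(w'',z)-\mathcal H(w'',z')|\le hf(w'')$.

Following the path $(w,z),(w'',z),(w'',z'),(w',z')$ gives

$$|\mathcal H(w,z)|\le3\sum_{k\in\Gamma}g_k(w).$$

Both claims now follow from (13). ∎

**Proof of Theorem 3.** We feed the Frobenius bound back into the regularizer, as in the error-doubling argument for splines [16]. Put

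$$\mathcal H=\hat{\mathcal T}-\mathcal T_0,\qquad E=\gamma\|\mathcal H\|_{\text{t-CTV}},\qquad M=\gamma\|\mathcal T_0\|_{\text{t-CTV}}.$$

Optimality gives $E\le2M$.

Split $\nabla_k\hat T^{(j)}$ into four blocks, using the ranges of $U_{kj}$ and $V_{kj}$ and their orthogonal complements. Define:

- $a_{kj}$, the nuclear norm of the whole matrix;
- $b_{kj}$, the nuclear norm of the block $U_{kj}^*(\nabla_k\hat T^{(j)})V_{kj}$;
- $o_{kj}$, the sum of the nuclear norms of the other three blocks.

Those three blocks coincide with the corresponding blocks of $\nabla_kH^{(j)}$.

The squared nuclear norms of the four blocks sum to at most $a_{kj}^2$. This known inequality [15] follows, like (13), from the rank-one case. Hence

$$o_{kj}^2\le3(a_{kj}^2-b_{kj}^2)\le6a_{kj}(a_{kj}-b_{kj}).$$

Let $e=\sum_{k,j}\|U_{kj}^*(\nabla_kH^{(j)})V_{kj}\|_*$. We have $\sum a_{kj}\le M$ and $\sum b_{kj}\ge M-e$. By Cauchy–Schwarz, $\sum o_{kj}\le\sqrt{6Me}$. Since $e\le E\le2M$,

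$$E\le e+\sqrt{6Me}\le(\sqrt2+\sqrt6)\sqrt{Me},\qquad\text{so}\qquad E^2\le15Me.$$

The inequality $\|G_1G_2\|_*\le\|G_1\|_F\|G_2\|_F$ and the normality of $D$ give

$$\|U_{kj}^*(\nabla_kH^{(j)})V_{kj}\|_*\le\|\nabla_k(U_{kj}V_{kj}^*)\|_F\,\|H^{(j)}\|_F .$$

Summing, and using Lemma 2, we get $e\le\kappa\|\mathcal H\|_F/\sqrt\ell\le3\kappa hE$. Thus $E\le45\kappa hM$, which proves the first bound. Lemma 2 gives the other two. ∎

## Appendix C: Proof of Theorem 4

**Lemma 3.** *Suppose no two sites attack. If $c\ne0$ and $\sum c_i=0$, then $\varphi(p,c,t)>\|c\|_\infty$ for all large $t$.*

**Proof.** Relabel and rescale so that $c_1=1=\|c\|_\infty$. Below, $j$ runs over the support of $c$, which has at least two elements. Put

$$\xi_j=|x_j-x_1|,\qquad\eta_j=|y_j-y_1|,\qquad\delta=\min_{j\ne1}\min(\xi_j,\eta_j).$$

For $j\ne1$, the numbers $\xi_j$ and $\eta_j$ are positive and unequal. Hence $0<\delta<\frac12$ and $\xi_j+\eta_j>2\delta$. After relabelling, and exchanging the coordinates if necessary, we have $\xi_2=\delta<\eta_2$.

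Let $\tau=e^{-t\delta}$. As $t\to\infty$,

$$q_t(0)=1+o(\tau^2),\qquad q_t(\delta)=(1+o(1))\tau,\qquad q_t(x)=O(e^{-t|x|}).$$

Take $g=e_1+\bar c_2\tau e_2$. Then

$$e_1^*A_t\operatorname{diag}(c)B_tg=\sum_jc_jq_t(\xi_j)q_t(\eta_j)+\bar c_2\tau\sum_jc_jq_t(\xi_j)q_t(y_j-y_2).$$

The first sum is $1+o(\tau^2)$, because $\xi_j+\eta_j>2\delta$ for $j\ne1$. In the second sum:

- the term $j=1$ is $o(\tau)$, because $\eta_2>\delta$;
- the term $j=2$ is $(1+o(1))c_2\tau$;
- every other term is $O(\tau)\cdot o(1)$, because $y_j\ne y_2$.

So the whole expression equals $1+|c_2|^2\tau^2+o(\tau^2)$. We also have

$$e_1^*A_te_1=1+o(\tau^2),\qquad g^*B_tg=1+|c_2|^2\tau^2+o(\tau^2).$$

Testing the operator norm on $A_t^{1/2}e_1$ and $B_t^{1/2}g$ gives

$$\varphi(p,c,t)\ge1+\tfrac12|c_2|^2\tau^2+o(\tau^2).$$

Since $c_2\ne0$, this exceeds $1$ for large $t$. ∎

**Proof of part (a).** A tensor with a single unit entry has t-CTV equal to $\sqrt2$. Comparison with the zero-filled data therefore gives the second inequality. We prove the first in four steps. All constants depend only on the sites.

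*Step 1: reduction to one slice.* Each slice $\hat X$ of a solution minimizes $\Phi$ among complex matrices with the same values at the $m$ pixels. Otherwise we could replace it by a better matrix, and the opposite slice by the conjugate, taking the real part if $j=-j$. This would give a feasible real tensor of smaller t-CTV.

Since $\|\nabla_k\hat{\mathcal T}\|_\infty\le\sum_j\|\nabla_k\hat T^{(j)}\|_\infty$, and the two directions are symmetric, it suffices to prove

$$\|D\hat X\|_\infty\le C\,\Phi(\hat X)/n.$$

By optimality, $\Phi$ has a subgradient $Y=Y_c$ at $\hat X$ that is supported on the $m$ pixels. It satisfies $\Phi^\circ(Y)\le1$ and $\langle Y,\hat X\rangle=\Phi(\hat X)$.

*Step 2: narrow kernels are inactive.* We claim that there is $\epsilon>0$ such that, for all large $n$,

$$\Phi^\circ(Y_c)\le1\quad\Longrightarrow\quad\|c\|_\infty\le1-\epsilon.$$

If not, normalize a sequence of counterexamples with $n\to\infty$ and $\epsilon\to0$, and pass to a limit $c$. Then $\|c\|_\infty=1$ and $\sum c_i=0$. By (5), (7) and continuity, $\varphi(p,c,t)\le1$ for every $t$. This contradicts Lemma 3.

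There is $\rho>0$ such that, for large $n$, the rows $a_i$ are at cyclic distance at least $\rho n$ from one another, and so are the columns $b_i$. Hence

$$\varphi(p^n,c,t)\le(1-\epsilon)\big(q_t(0)+mq_t(\rho)\big).$$

The bracket tends to $1$ as $t\to\infty$. So there is $t_0$ such that

$$\|K_s^{1/2}YK_s^{1/2}\|<1\quad\text{whenever }s=2\sinh(t/2n)\text{ and }t>t_0.\tag{14}$$

*Step 3: the equation for one term.* By Lemma 1, $\hat X=\sum_l\sigma_lu_lv_l^*$ with unit vectors, $\sigma_l>0$ and $\Phi(\hat X)=\sum_l\sigma_l\Phi(u_lv_l^*)$. Step 1 forces $\langle Y,u_lv_l^*\rangle=\Phi(u_lv_l^*)$ for every $l$.

Fix one term $uv^*$, and put $\mu=\|Du\|$ and $\nu=\|Dv\|$. It is enough to show that

$$\|Du\|_\infty\|v\|_\infty\le C\mu/n,\tag{15}$$

because $\mu\le2\Phi(uv^*)$ and we can then sum over $l$.

We may assume $\mu>0$. The nonnegative function $u'\mapsto\Phi(u'v^*)-\langle Y,u'v^*\rangle$ vanishes at $u$ and is differentiable there. Its gradient is therefore zero, that is,

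$$(\Delta+\mu\nu)u=2\mu Yv.$$

Since $Du$ has zero sum, this gives

$$\|Du\|_\infty\le\|\Delta u\|_1\le\mu\big(\nu\sqrt n+2m\|v\|_\infty\big).$$

So (15) will follow from

$$\|v\|_\infty\le C/\sqrt n,\qquad\nu\le C/n.\tag{16}$$

*Step 4: proof of (16).* If $\nu=0$, then $v$ is constant and (16) is clear. Otherwise let $s=\sqrt{\mu\nu}=2\sinh(t/2n)$. By (11), $\langle Y,uv^*\rangle=\|u\|_s\|v\|_s$. So (14) forces $t\le t_0$.

Differentiating in $v$ gives $(\Delta+s^2)v=2\nu Y^*u$, and the right side vanishes away from the columns $b_i$. Let $b$ and $b+N$ be consecutive such columns, so that $N\ge\rho n$, and put $\theta=t/n$. Solving the recurrence gives

$$v(b+a)=\frac{v(b)\sinh(\theta(N-a))+v(b+N)\sinh(\theta a)}{\sinh(\theta N)},\qquad0\le a\le N.$$

Consecutive values thus differ by at most $2\theta\coth(\theta N)\|v\|_\infty$. Since $\coth x\le1+1/x$,

$$\|Dv\|_\infty\le C_1\|v\|_\infty/n,\qquad C_1=2(t_0+1/\rho).$$

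So $|v|\ge\frac12\|v\|_\infty$ on at least $n/(2C_1)$ indices. As $\|v\|=1$, this gives $\|v\|_\infty^2\le8C_1/n$. Finally, $\nu\le\sqrt n\,\|Dv\|_\infty\le C/n$. This proves (16). ∎

**Proof of part (b).** The slices with $j\ne0$ have zero data, so they vanish in any solution. The remaining slice $\hat X_n$ minimizes $\Phi$ with data $(1,-1,0,\dots,0)$. Let $J$ be the zero-filled data matrix. Put $\lambda=\sqrt2$ if the two sites share a row or a column, and $\lambda=1$ if they share a diagonal.

*Step 1: the cost of spikes.* Take $t=\sqrt n$ in (6), and let $X=K_sJK_s$. Then $K_s(a_i,a_j)$ tends to $1$ if $x_i=x_j$ and to $0$ otherwise, and similarly for the columns. So the values of $X$ at the sites tend to the data. By (3) and (12),

$$\Phi(X)\le\|K_s^{1/2}JK_s^{1/2}\|_*\to2/\lambda.$$

Correcting the $m$ observed entries costs $o(1)$. Hence $\Phi(\hat X_n)\le2/\lambda+o(1)$.

*Step 2: finite widths are less efficient.* Let $\xi\le\eta$ be the coordinate distances of the two sites, and let $\xi_n\le\eta_n$ be those of the rounded sites. The pair is not antipodal, so (9) gives $\psi(\xi,\eta,t)<\lambda^2$ for all $t\in[0,\infty)$.

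Fix $t_1>0$. By joint continuity, there is $\epsilon>0$ such that, for large $n$,

$$\sqrt{\psi(\xi_n,\eta_n,t)}\le\lambda-\epsilon\qquad(0\le t\le t_1).\tag{17}$$

We also have $\Phi^\circ(J)\le\lambda+o(1)$. For $\lambda=\sqrt2$, this is Corollary 2. For $\lambda=1$, it follows from (17), which holds for every $t_1$, together with the bound

$$\psi(\xi_n,\eta_n,t)\le q_t(0)\big(q_t(0)+q_t(\xi/2)\big).$$

This bound is valid for large $n$, and its right side tends to $1$ as $t\to\infty$.

*Step 3: collapse.* Split $\hat X_n=\sum\sigma_lu_lv_l^*$ as in part (a), with $\mu_l=\|Du_l\|$ and $\nu_l=\|Dv_l\|$. Call a term *wide* if $\sqrt{\mu_l\nu_l}\le t_1/n$. Let $W_n$ be the total cost of the wide terms.

For a wide term, apply (11) at $s=\sqrt{\mu_l\nu_l}$, or let $s\to0$ if this number is zero. The corresponding $t$ is at most $ns\le t_1$. So (7) and (17) give

$$\langle J,u_lv_l^*\rangle\le(\lambda-\epsilon)\Phi(u_lv_l^*).$$

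Therefore

$$2=\langle J,\hat X_n\rangle\le(\lambda+o(1))\Phi(\hat X_n)-\epsilon W_n\le2+o(1)-\epsilon W_n.$$

Hence $W_n\to0$. By Corollary 2, the sum of the wide terms is uniformly within $o(1)$ of a constant.

Every other term has $\Phi(u_lv_l^*)\ge\sqrt{\mu_l\nu_l}>t_1/n$. So the sum of those terms has Frobenius norm at most $n\Phi(\hat X_n)/t_1$. It follows that

$$\limsup_n\ n^{-1}\|\hat X_n-\bar X_n\|_F\le2/t_1,$$

where $\bar X_n$ is the mean of $\hat X_n$. Since $t_1$ is arbitrary, the solutions collapse. A uniformly Lipschitz sequence that takes the values $1$ and $-1$ cannot collapse, which gives the final assertion of the theorem. ∎

## Appendix D: Proofs of Corollary 3 and Proposition 2

**Proof of Corollary 3.** Every channel has a prescribed value, so Theorem 4(a) bounds the $f_n$ uniformly. Apply the Arzelà–Ascoli theorem to their bilinear interpolants, which differ from them by $O(1/n)$. This gives compactness, and shows that every limit $f$ is a Lipschitz interpolant.

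The step kernel that equals $nG(a,b)$ on the cell $(a,b)$ has trace norm $\|G\|_*$. For $G=\nabla_k\hat T_n^{(j)}$, these kernels are difference quotients of $f_n^{(j)}$. They converge as distributions to the derivatives of $f^{(j)}$. The trace norm is the supremum of pairings with smooth kernels of operator norm at most one, so it is lower semicontinuous. Along the subsequence,

$$\mathcal E(f)\le\liminf\|\hat{\mathcal T}_n\|_{\text{t-CTV}}.$$

Now let $g$ be a continuous interpolant with $\mathcal E(g)<\infty$, and let $\mathcal G_n$ be its tensor of cell averages. A difference quotient of $g$ is an average of translates of its derivative. Cell averaging multiplies the associated operator on both sides by an orthogonal projection. Neither operation increases the trace norm, so $\|\mathcal G_n\|_{\text{t-CTV}}\le\mathcal E(g)$.

By continuity, $\mathcal G_n$ fits the data up to $o(1)$, and correcting those entries costs $o(1)$. Hence $\limsup\|\hat{\mathcal T}_n\|_{\text{t-CTV}}\le\mathcal E(g)$, and so $\mathcal E(f)\le\mathcal E(g)$. ∎

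**Proof of Proposition 2.** Let $\mathcal Z_n$ be any feasible tensor. A solution satisfies at least one of

$$\|\hat{\mathcal T}_n\|_\circledast\le\|\mathcal Z_n\|_\circledast,\qquad\|\hat{\mathcal T}_n\|_{\rm TV}\le\|\mathcal Z_n\|_{\rm TV}.\tag{18}$$

Up to constants depending only on $\ell$, the quantity $\|\hat{\mathcal T}_n-\bar{\mathcal T}_n\|_F$ is bounded by each of

$$\|\hat{\mathcal T}_n\|_\circledast,\qquad\|\hat{\mathcal T}_n\|_{\text{TV-1}},\qquad n\,\|\hat{\mathcal T}_n\|_{\text{TV-2}}.$$

The first bound is immediate. The second is the discrete Sobolev inequality [17]: the Frobenius norm of a mean-zero square image is at most an absolute constant times its TV-1. The third holds because the least positive eigenvalue of $\Delta$ is $4\sin^2(\pi/n)$.

For TV-1, let $\mathcal Z_n$ be the zero-filled data. Its TNN and TV-1 are both $O(1)$.

For TV-2, spread each observed value around its pixel with the profile

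$$\Big(1-\frac{\log(1+\|w\|_\infty)}{\log\sqrt n}\Big)_+ .$$

For large $n$ the supports at different sites are disjoint, so $\mathcal Z_n$ is feasible. The profile has rank and Frobenius norm $O(\sqrt n)$, so its nuclear norm is $O(n^{3/4})$. Its squared differences sum to $O\big(\sum_{r\le\sqrt n+1}r^{-1}\log^{-2}n\big)=O(1/\log n)$. So $\|\mathcal Z_n\|_\circledast=o(n)$ and $\|\mathcal Z_n\|_{\text{TV-2}}=o(1)$.

In both cases, either alternative in (18) gives $\|\hat{\mathcal T}_n-\bar{\mathcal T}_n\|_F=o(n)$. ∎
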